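# The Sample Cost of Testing Label Noise Is a Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel, Klivans, Stavropoulos and Vasilyan showed that Gaussian halfspaces with Massart noise can be learned in polynomial time together with a certificate of optimality that assumes nothing about the data. We ask how many examples the certificate costs at a given noise rate. Learning alone takes $\tilde O(d/\epsilon)$ examples at every constant rate $\eta<1/2$. We show that testing passes through infinitely many sharp transitions.

There are explicit rates $0=\eta_1<\eta_2<\cdots\to1/2$, with $\eta_2\approx0.049$ and $\eta_3\approx0.085$, such that for $\eta_{m-1}<\eta<\eta_m$ the cost is $\tilde\Theta(d^m/\epsilon)$. The upper bound is a polynomial-time algorithm for Massart noise. The lower bound holds for statistical query algorithms and low-degree tests, already under random classification noise. At rate $1/2-c$ the exponent is $\pi^3/(32c^2)+O(1/c)$.

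We also determine the exponent, at fixed accuracy, for noise rates that decrease with the margin. For purely random labels it is even and asymptotic to $\pi/(8\epsilon^2)$. For logistic noise of slope $\beta$ it is asymptotic to $\sqrt{\pi^3/32}/(\beta\epsilon)$.

## 1 Introduction

The guarantee of a noise-tolerant learner is only as reliable as its noise model. Goel, Klivans, Stavropoulos and Vasilyan [GKSV25] addressed this with a learner that either rejects the data or certifies that its halfspace is nearly optimal. It accepts Gaussian data with Massart noise of rate $1/2-c$ and uses $(d/\epsilon)^{\mathrm{poly}(1/c)}$ examples. Diakonikolas, Iakovidis, Kane and Liu [DIKL26] reduced the exponent of $d$ to $\tilde O(1/c^2)$. They also proved a statistical query (SQ) lower bound with exponent $\tilde\Omega(1/c^2)$ for near-homogeneous halfspaces.

These bounds describe the limit $c\to0$, up to logarithmic factors in the exponent. They do not give the cost at any particular rate. If one label in a hundred is flipped, is testing as cheap as learning? Does it matter whether the rate is 4% or 6%? Is Massart noise more expensive to test than random noise of the same rate? We answer these questions by finding the exponent exactly.

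### 1.1 Our Results

**Noise Model.** For a unit vector $v\in\mathbb R^d$, $d\ge3$, let $f_v(x)=\mathrm{sign}(v\cdot x)$. A *profile* is a nonincreasing function $\eta:[0,\infty)\to(0,1/2]$. The class $\mathsf{Massart}_\eta$ consists of the distributions in which $x\sim\mathcal N(0,I_d)$ and, for some $v^*$,
$$\Pr[y\ne f_{v^*}(x)\mid x]\le\eta(|v^*\cdot x|).$$
The subclass $\mathsf{Exact}_\eta$ requires equality. For a constant profile these are Massart noise and random classification noise (RCN).

**Learning Setting.** We use the model of [GKSV25], which extends [RV23]. Write $\mathrm{err}(h)=\Pr[h(x)\neq y]$ and $\mathsf{opt}=\inf_v\mathrm{err}(f_v)$.

**Definition 1.1.** A *tester-learner* for a class $\mathcal O$ receives $\epsilon\in(0,1)$ and i.i.d. examples from a distribution $\mathcal D$. It either rejects, or accepts and outputs a hypothesis $h$.

1. (Soundness) For every $\mathcal D$, the probability that it accepts and $\mathrm{err}(h)>\mathsf{opt}+\epsilon$ is at most $1/3$.
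2. (Completeness) If $\mathcal D\in\mathcal O$, it accepts with probability at least $2/3$.

An SQ tester-learner instead queries the oracle $\mathrm{VSTAT}(n)$, the standard analogue of $n$ examples [FGRVX17]. Given a $[0,1]$-valued function of mean $p$, this oracle returns $p$ up to error $\max\{1/n,\sqrt{p(1-p)/n}\}$.

**The Critical Rates.** Let $Z\sim\mathcal N(0,1)$. With $p$ ranging over real polynomials of degree at most $2m$, define
$$L_m(t)=\sup\{\mathbb E\,p(Z):p\le\mathbf 1_{(t,\infty)}\},\qquad U_m(t)=\inf\{\mathbb E\,p(Z):p\ge\mathbf 1_{[t,\infty)}\},$$
$$\eta_m=\frac{\int_0^\infty L_m(t)\,dt}{\int_0^\infty\big(L_m(t)+U_m(t)\big)\,dt}.$$

**Theorem 1.2 (Main Result).** *We have $0=\eta_1<\eta_2<\cdots$ and $1-2\eta_m=\sqrt{\pi^3/(8m)}+O(1/m)$. Fix a constant rate $\eta\in(0,1/2)$ and an integer $m\ge2$.*

- *(a) If $\eta<\eta_m$, then $\mathsf{Massart}_\eta$ has a tester-learner that uses $\tilde O(d^m/\epsilon)$ examples and $\mathrm{poly}(d/\epsilon)$ time.*
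- *(b) If $\eta>\eta_{m-1}$, there is $c>0$ such that the following holds for all $\epsilon\le c$. Every SQ tester-learner for $\mathsf{Exact}_\eta$ that makes at most $q\in[2,e^{cd}]$ queries to $\mathrm{VSTAT}(n)$ has $n\ge c\,(d/\log q)^m/\epsilon$.*
- *(c) With no bound on running time, $\tilde O(d/\epsilon)$ examples suffice for $\mathsf{Massart}_\eta$.*

Numerical integration gives $\eta_2\approx0.049$ and $\eta_3\approx0.085$; no proof uses these values. So efficient testing costs $\tilde\Theta(d^2/\epsilon)$ at 1% or 4% noise, and $\tilde\Theta(d^3/\epsilon)$ at 6%. Massart noise and RCN have the same thresholds. By part (c), the transitions are computational.

**Margin-Dependent Noise.** Let $r=|Z|$. For a profile $\eta$, put
$$\Delta_m(\kappa)=\mathbb E\big[\eta(r)U_m(\kappa r)-(1-\eta(r))L_m(\kappa r)\big],\qquad \epsilon_m=\sup_{\kappa\in\mathbb R}\Delta_m(\kappa).$$

**Theorem 1.3.** *Fix a profile $\eta$, an integer $m\ge1$ and $\epsilon\in(0,1)$. If $\epsilon>\epsilon_m$, then $\mathsf{Exact}_\eta$ has a polynomial-time tester-learner using $\tilde O(d^m)$ examples. If $\epsilon<\epsilon_m$, then every SQ tester-learner for it with $\mathrm{poly}(d)$ queries needs $n=\tilde\Omega(d^{m+1})$.*

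**Corollary 1.4.**

- *(a) For $\eta\equiv1/2$ we have $\epsilon_1=1/2$ and $\epsilon_{2j}=\epsilon_{2j+1}=\frac12\cdot\frac{(2j)!!}{(2j+1)!!}\sim\sqrt{\pi/(16j)}$. The exponent therefore takes the values $2,4,6,\dots$, with jumps at $\epsilon=\frac13,\frac4{15},\frac8{35},\dots$.*
- *(b) For logistic noise, $\eta(r)=1/(1+e^{\beta r})$ with $\beta>0$, we have $\epsilon_m\sim\sqrt{\pi^3/32}/(\beta m)$.*

| Noise | Previous upper bound | Tight bound (this work) |
|---|---|---|
| Massart or RCN, rate $\eta$ | $d^{\tilde O((1-2\eta)^{-2})}\mathrm{poly}(1/\epsilon)$ [DIKL26] | $\tilde\Theta(d^m/\epsilon)$ for $\eta_{m-1}<\eta<\eta_m$ |
| Logistic, slope $\beta$ | $d^{\tilde O(1/\epsilon^2)}$ [RV23, GKK23] | $\tilde\Theta(d^m)$, $m\sim\sqrt{\pi^3/32}/(\beta\epsilon)$ |
| RCN, rate $1/2$ | $d^{\tilde O(1/\epsilon^2)}$ [RV23, GKK23] | $\tilde\Theta(d^m)$, $m\sim\pi/(8\epsilon^2)$ |

*Table 1: Sample complexity of efficient testable learning. Lower bounds are in the SQ model. In the last two rows, $\epsilon$ is fixed and is not one of the thresholds.*

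**Scope.** Our lower bounds allow improper hypotheses. Their hard instances have non-Gaussian marginals, as soundness permits, and we do not determine the thresholds when the marginal is promised to be Gaussian. Hidden constants depend on $m$ and $\eta$, and in Theorem 1.3 also on $\epsilon$. We leave open the dependence on $\epsilon$ exactly at a critical rate.

### 1.2 Our Techniques

**Splitting the sample.** Following [GKSV25], we cut space into strips parallel to a candidate hyperplane. Inside a strip, a competitor disagrees with the candidate on roughly a halfspace, say at threshold $t$. If one matches the moments of the whole sample and bounds those of the mislabeled points from above, the direct analysis certifies that the competitor loses at least $L_m(t)-2\eta U_m(t)$ there.

We instead solve a convex program that splits the sample into two parts, of masses $\eta$ and $1-\eta$. The first part must contain the mislabeled points, and both parts must have nearly Gaussian moments. This certifies the larger quantity $(1-\eta)L_m(t)-\eta U_m(t)$.

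**A matching adversary.** Quadrature rules attain $L_m(t)$ and $U_m(t)$ while matching $2m$ moments. We hide one rule among the correct labels and another among the flipped labels, and let both vary with the distance from the hyperplane. One further moment can be matched at negligible cost, which is why all exponents are integers.

**The worst competitor is a nearby one.** To make the bounds meet, we must know which angle between candidate and competitor is hardest to rule out. We prove that $L_m/U_m$ is nonincreasing, using a Riccati equation for the quadrature nodes. It follows that the hardest angle is infinitesimal. This gives both the formula for $\eta_m$ and the factor $1/\epsilon$ in the lower bound. The same equation yields the constant $\pi^3/8$.

### 1.3 Related Work

**Testable learning.** The model is due to [RV23], and its connection with sandwiching polynomials to [GKK23]. From [GKSV25] we take the use of strips, the decomposition of the excess error, and the coupling of Massart noise with RCN. There the coupling serves the analysis, while our tester searches for a fractional version of it. Spectral moment tests appear in [GSSV24, GKSV25, DIKL26]. Convex reweighting against a semi-random adversary was used in [CG18]. A lower bound of $d^{\Omega(1/\epsilon^2)}$ at rate $1/2$ is in [GKSV25].

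**The moment problem.** The description of $L_m$ and $U_m$ by quadrature goes back to Chebyshev, Markov and Stieltjes [Fre71, Sim08]. The classical moment problem was applied to bounded independence in [BGP12], and derivatives of the extremal functions on an interval were studied in [GP14]. Li [Li26] uses Christoffel functions to prove degree barriers for a certificate method under malicious noise. We have not found our monotonicity statement (Lemma A.3) in this literature.

**Lower bounds.** We use the hidden-direction construction of [DKS17], the average-correlation argument of [FGRVX17], and the low-degree method [KWB19]. Our contribution there is the choice of instance.

## 2 Polynomial-Time Tester-Learners

**Notation.** Let $\varphi$ and $\bar\Phi$ be the density and upper tail of $Z$. Let $H_j$ be the monic Hermite polynomials and $h_j=H_j/\sqrt{j!}$. Define $\lambda_m=1/\sum_{j=0}^mh_j^2$. We drop the subscript $m$ from $L,U,\lambda$ when it is fixed. Appendix A shows that $L$ and $U$ are continuous and nonincreasing, and that
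$$0\le L\le\bar\Phi\le U\le1,\qquad U(t)-L(t)=\lambda(t)\le\frac1{1+t^2},\qquad U(t)\le t^{-2}\ \ (t>0).\tag{2.1}$$

Put $\omega(\kappa)=1/\max\{1,\kappa\}$ and $\|f\|_*=\max\{\sup_{\mathbb R}|f|,\int_0^\infty|f|\}$. The density of $r$ is at most $1$, so
$$\mathbb E|f(\kappa r)|\le\|f\|_*\,\omega(\kappa)\quad\text{for all }\kappa\in\mathbb R.\tag{2.2}$$
Algorithms use real arithmetic and can evaluate one-dimensional integrals of the fixed profile.

### 2.1 The Splitting Tester

Fix a candidate $v$ and a dataset $S$. For a competitor $v'$, let $b(v')$ be the fraction of $S$ on which $f_v$ is wrong and $f_{v'}$ is right. Let $g(v')$ be the fraction on which $f_v$ is right and $f_{v'}$ is wrong. Denote the population versions by $B$ and $G$, so that $\mathrm{err}(f_v)-\mathrm{err}(f_{v'})=B-G$.

Let $\Psi(z)$ be the vector of orthonormal Hermite polynomials of degree at most $m$ on $v^\perp\cong\mathbb R^{d-1}$. It has at most $d^m$ entries.

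> **Algorithm 1: Splitting tester.**
> **Input:** $S=\{(x_i,y_i)\}_{i\le n}$, a unit vector $v$, and parameters $\sigma\in(0,1)$, $\gamma\in(0,1/2)$.
>
> 1. Let $r_i=|v\cdot x_i|$, and let $z_i$ be the projection of $f_v(x_i)\,x_i$ onto $v^\perp$.
> 2. Let $s_j=\sigma(1+\gamma)^j$, and let $J$ be least with $s_J\ge1/\gamma$. Form the strips $I_0=[0,s_0)$, $I_j=[s_{j-1},s_j)$ for $1\le j\le J$, and $I_{J+1}=[s_J,\infty)$.
> 3. Put $\tilde\eta(r)=\eta(\max\{r-\sigma,0\})$, $p_j^-=\mathbb E[\tilde\eta(r)\mathbf 1_{r\in I_j}]$ and $p_j^+=\mathbb E[(1-\tilde\eta(r))\mathbf 1_{r\in I_j}]$.
> 4. Call $w\in[0,1]^n$ *admissible* if $w_i=1$ whenever $r_i\ge\sigma$ and $y_i\ne f_v(x_i)$. Write $w_i^-=w_i$, $w_i^+=1-w_i$ and
> $$M_j^\pm(w)=\frac1{np_j^\pm}\sum_{i:\,r_i\in I_j}w_i^\pm\,\Psi(z_i)\Psi(z_i)^\top.$$
> 5. Minimize the convex function $\Gamma(w)=\max_{j,\pm}\|M_j^\pm(w)-I\|_{\mathrm{op}}$ over admissible $w$, to additive accuracy $\gamma/2$. Accept if the solution has $\Gamma(w)\le\gamma$, and reject otherwise.

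**Theorem 2.1 (Splitting tester, see Appendix B).** *Fix a profile $\eta$, $m\ge1$ and $\xi>0$. For suitable constants $\gamma$ and $C$, Algorithm 1 runs in time $\mathrm{poly}(n,d,1/\sigma)$ and has the following properties.*

1. *(Soundness) If it accepts an arbitrary $S$, then for every $v'$ there is $\kappa\in\mathbb R$ such that*
$$b(v')\le\mathbb E[\eta(r)U(\kappa r)]+\xi\omega(\kappa)+3\sigma,$$
$$g(v')\ge\mathbb E[(1-\eta(r))L(\kappa r)]-\xi\omega(\kappa)-3\sigma.$$
2. *(Completeness) Let $S$ be drawn, independently of $v$, from a member of $\mathsf{Massart}_\eta$ with target $v^*$. If $n\ge C(d^m/\sigma)\log^{m+1}(nd)$ and $\|v-v^*\|\le\sigma/(2\sqrt{\log n})$, then it accepts with probability at least $0.9$.*

### 2.2 Warm-up: Fixed Accuracy

*Proof of the upper bound in Theorem 1.3.* Set $\xi=\sigma=(\epsilon-\epsilon_m)/10$ and take $n=\tilde O(d^m)$ as in Theorem 2.1. Under $\mathsf{Exact}_\eta$ we have $\mathbb E[yx]=\mathbb E[(1-2\eta(r))r]\,v^*$. If the scalar is positive, Chebyshev's inequality shows that the normalized mean of $yx$ over $O(d\log n)$ examples is an accurate enough $v$ with probability $0.99$. If the scalar is zero, then $\eta\equiv1/2$ and any $v$ is a valid target.

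Run Algorithm 1 on $n$ fresh examples and output $f_v$ if it accepts. Completeness follows from Theorem 2.1. On acceptance, $b-g\le\epsilon_m+2\xi+6\sigma$ for all $v'$. For every distribution, the VC bound gives $|B-b|,|G-g|\le\sigma$ for all $v'$ with probability $0.99$. Then $B-G\le\epsilon$. ∎

### 2.3 Massart Noise

To obtain linear dependence on $1/\epsilon$, we keep $\xi$ constant and absorb the error $\xi\omega(\kappa)$ into the slack below the threshold. The next lemma provides this slack at every angle.

**Lemma 2.2 (see Appendix A.2).** *For all $m\ge1$ and $\kappa\in\mathbb R$,*
$$(1-\eta_m)\,\mathbb E L(\kappa r)\ge\eta_m\,\mathbb E U(\kappa r)\qquad\text{and}\qquad\mathbb EU(\kappa r)\ge\omega(\kappa)/4.$$

We also use two known results.

**Fact 2.3 ([YZ17, Theorem 2 and Corollary 1]).** *For constant $\eta<1/2$, a polynomial-time algorithm given $\tilde O(d/\epsilon')$ examples from $\mathsf{Massart}_\eta$ returns, with probability $0.99$, a unit vector at angle at most $\epsilon'$ from $v^*$.*

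That paper treats the uniform distribution on the sphere, and normalizing $x$ preserves the Massart condition. If the algorithm exceeds its budget on some other input, we stop it and take any unit vector.

**Fact 2.4 (Relative VC bound [LLS01]).** *Fix $\alpha\in(0,1]$ and a set family of VC dimension $O(d)$. With probability $0.99$, the empirical measure $\hat P$ of $n\ge C_\alpha(d/\sigma)\log(2/\sigma)$ draws from $P$ satisfies $|\hat P(A)-P(A)|\le\frac\alpha4P(A)+\sigma$ for all $A$ in the family.*

*Proof of Theorem 1.2(a).* Choose $\alpha\in(0,1]$ with $(1+2\alpha)\frac\eta{1-\eta}\le\frac{\eta_m}{1-\eta_m}$. Set $\xi=\alpha\eta/12$, $\sigma=\epsilon/12$ and $n=\tilde O(d^m/\epsilon)$. Obtain $v$ from Fact 2.3 with $\epsilon'=\sigma/(2\sqrt{\log n})$. Run Algorithm 1 on $n$ fresh examples, and output $f_v$ if it accepts. Completeness follows from Theorem 2.1.

Lemma 2.2 gives $(1-\eta)\mathbb EL(\kappa r)\ge(1+2\alpha)\eta\,\mathbb EU(\kappa r)$. So on acceptance,
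$$g-(1+\alpha)b\ge\alpha\eta\,\mathbb EU(\kappa r)-3\xi\omega(\kappa)-9\sigma.$$
By the second part of the lemma,
$$g(v')\ge(1+\alpha)\,b(v')-9\sigma\quad\text{for all }v'.\tag{2.3}$$
Apply Fact 2.4 to the sets defining $b$ and $g$. With probability $0.99$, (2.3) implies that for all $v'$,
$$(1+\tfrac\alpha4)G+\sigma\ \ge\ (1+\alpha)\big((1-\tfrac\alpha4)B-\sigma\big)-9\sigma\ \ge\ (1+\tfrac\alpha4)B-11\sigma.$$
Hence $B-G\le12\sigma=\epsilon$. ∎

*Proof of Theorem 1.2(c).* Choose $\alpha\in(0,1/3]$ with $(1-\eta)/\eta\ge1+3\alpha$, and set $\sigma=\epsilon/12$. Learn $v$ with $\epsilon'=\sigma$. Then check (2.3) by exhaustive search on $\tilde O(d/\epsilon)$ fresh examples. Soundness is as above.

Under Massart noise, $f_v=f_{v^*}$ outside a set of mass at most $\sigma$, so $G\ge(1+3\alpha)(B-\sigma)$. By Fact 2.4,
$$g\ge(1-\tfrac\alpha4)(1+3\alpha)B-3\sigma\ge(1+\alpha)(1+\tfrac\alpha4)B-3\sigma\ge(1+\alpha)b-5\sigma.$$
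So the check passes. ∎

## 3 Lower Bounds Above the Thresholds

Both lower bounds follow from one statement.

**Theorem 3.1.** *Fix $m\ge1$ and $\xi>0$. There is $c>0$ such that the following holds for every profile $\eta$, every $\kappa$, and every $0<\epsilon\le\Delta_m(\kappa)-4\xi\omega(\kappa)$. An SQ tester-learner for $\mathsf{Exact}_\eta$ that makes at most $q\in[2,e^{cd}]$ queries to $\mathrm{VSTAT}(n)$ has*
$$n\ge c\,(d/\log q)^{m+1}/\omega(\kappa).$$

For Theorem 1.3, choose $\kappa$ with $\Delta_m(\kappa)>\epsilon$ and take $\xi$ small.

For Theorem 1.2(b), let the constant rate satisfy $\eta>\eta_{m-1}$. By dominated convergence,
$$\lim_{\kappa\to\infty}\kappa\,\Delta_{m-1}(\kappa)=2\varphi(0)\int_0^\infty\big(\eta U_{m-1}-(1-\eta)L_{m-1}\big)>0.$$
So there is $c_0>0$ with $\Delta_{m-1}(\kappa)\ge c_0/\kappa$ for all large $\kappa$. Apply Theorem 3.1 with $m-1$ in place of $m$, $\xi=c_0/8$ and $\kappa=c_0/(2\epsilon)$.

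### 3.1 The Hard Instances

Let $\mathcal P$ be the set of distributions on $\mathbb R$ that match the first $2m+1$ moments of $\mathcal N(0,1)$ and have finite $\chi^2$-divergence from it. Call $t$ *regular* if $H_m(t)\neq0$. For each regular $t$, Appendix A.1 gives a finitely supported distribution $\nu_t$ that matches $2m$ Gaussian moments and satisfies
$$\nu_t((t,\infty))=L(t),\qquad\nu_t([t,\infty))=U(t).\tag{3.1}$$

**Lemma 3.2.** *There are $T\ge1$ and piecewise constant maps $t\mapsto P_t^\pm\in\mathcal P$, taking finitely many values, such that $P_t^\pm=\mathcal N(0,1)$ for $|t|>T$ and, as functions of $t$,*
$$\|P_t^-((t,\infty))-U(t)\|_*\le\xi,\qquad\|P_t^+((t,\infty))-L(t)\|_*\le\xi.$$

*Proof.* We first show that each $\nu_t$ is a weak limit of members of $\mathcal P$. Let $\mu$ be its $(2m+1)$-st moment. Mix in an atom of weight $|\mu|/N^{2m+1}$ at $-N\,\mathrm{sign}(\mu)$, and convolve with the uniform distribution on $[-1/N,1/N]$. The result has finite $\chi^2$-divergence and tends weakly to $\nu_t$ as $N\to\infty$. The vector $e_N$ of errors in its first $2m+1$ moments tends to zero.

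The map $p\mapsto(\int_{-1}^1s^kp(s)\varphi(s)\,ds)_{k=0}^{2m+1}$ is a linear isomorphism on polynomials of degree at most $2m+1$. Hence every small enough error vector is realized by a probability density $(1+p\mathbf 1_{[-1,1]})\varphi$. Mixing in a suitable such density with weight $\|e_N\|^{1/2}$ cancels $e_N$ exactly and preserves the weak limit.

Now let $T=\max\{1,2/\xi\}$ and $\xi'=\xi/(2T)$. Every $P\in\mathcal P$ has $L(s)\le P((s,\infty))\le U(s)$ for all $s$. Given $t\in[-T,T]$, choose a regular $t'>t$ with $U(t')>U(t)-\xi'$. By (3.1), a member $P$ of $\mathcal P$ close to $\nu_{t'}$ gives the interval $(\frac{t+t'}2,\infty)$ mass greater than $U(t)-\xi'$. Thus $P((s,\infty))>U(s)-\xi'$ for all $s$ near $t$. By compactness, finitely many such $P$ cover $[-T,T]$, and these define $P^-$.

The construction of $P^+$ is the same, using $t'<t$ and the closed interval $[\frac{t+t'}2,\infty)$. Both errors are at most $\xi'$ on $[-T,T]$ and at most $1/(1+t^2)$ elsewhere, which gives the norm bounds. ∎

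Write $x=(x_1,\mathrm{sign}(x_1)z)$ with $z\in\mathbb R^{d-1}$. Put $r=|x_1|$, $f_0(x)=\mathrm{sign}(x_1)$ and $\omega=\omega(\kappa)$. Let $\mathcal D_0\in\mathsf{Exact}_\eta$ have target $f_0$.

For a unit vector $u\in\mathbb R^{d-1}$, define $\mathcal D_u$ as follows.

- Draw $(x_1,y)$ as under $\mathcal D_0$.
- Draw $u\cdot z$ from $P^+_{\kappa r}$ if $y=f_0(x)$, and from $P^-_{\kappa r}$ otherwise.
- Draw the component of $z$ orthogonal to $u$ as an independent standard Gaussian.

Under all of these distributions $f_0$ has error $e_0=\mathbb E\,\eta(r)$, and under $\mathcal D_0$ no hypothesis does better. The halfspace $\mathrm{sign}(\kappa x_1-u\cdot(x_2,\dots,x_d))$ disagrees with $f_0$ exactly when $u\cdot z>\kappa r$, up to a null set. So Lemma 3.2 and (2.2) give
$$\mathsf{opt}(\mathcal D_u)\le e_0-\Delta_m(\kappa)+2\xi\omega\le e_0-\epsilon-2\xi\omega.\tag{3.2}$$

Let $\rho_u=d\mathcal D_u/d\mathcal D_0-1$. It vanishes outside the band $\mathcal B=\{|\kappa r|\le T\}$, whose probability is at most $T\omega$. Given $(x_1,y)$, it is a Hermite series in $u\cdot z$ starting at degree $2m+2$. Recall that $\mathbb E[h_k(u\cdot z)h_l(u'\cdot z)]=\mathbf 1_{k=l}(u\cdot u')^k$. Therefore, in $L^2(\mathcal D_0)$,
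$$\langle\rho_u,\rho_{u'}\rangle=\sum_{k\ge2m+2}c_k(u\cdot u')^k,\qquad c_k\ge0,\qquad\sum_kc_k\le C\omega.\tag{3.3}$$
Here and in the rest of this section, constants depend only on $m$ and $\xi$.

### 3.2 SQ Lower Bounds

**Lemma 3.3.** *If $\|F\|_{L^2(\mathcal D_0)}\le1$, $\tau>0$ and $u$ is uniform, then*
$$\Pr_u[|\langle F,\rho_u\rangle|>\tau]\le4\exp\big(-c\,d\,(\tau^2/\omega)^{1/(m+1)}\big).$$

*Proof.* Suppose that $A=\{u:\langle F,\rho_u\rangle>\tau\}$ has measure $a>0$. For each $u'$, concentration on the sphere gives $\Pr_{u\in A}[|u\cdot u'|>t]\le(2/a)e^{-(d-1)t^2/2}$. By Cauchy–Schwarz, (3.3) and integration of this tail,
$$\tau^2\le\|\mathbb E_{u\in A}\rho_u\|^2\le C\omega\,\mathbb E_{u,u'\in A}|u\cdot u'|^{2m+2}\le C'\omega\Big(\frac{\log(2/a)}d\Big)^{m+1}.$$
Solve for $a$, and repeat with $-F$. ∎

*Proof of Theorem 3.1.* Fix the algorithm's randomness, and answer each query $\psi$ by its mean $p_0$ under $\mathcal D_0$. Let $p_u$ be its mean under $\mathcal D_u$, and let $e=|p_u-p_0|=|\langle\psi-p_0,\rho_u\rangle|$.

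The answer is valid for $\mathcal D_u$ whenever $2ne^2\le p_0(1-p_0)$. Indeed, either $e\le1/n$, or $p_u(1-p_u)\ge2ne^2-e\ge ne^2$. Since $\|\psi-p_0\|^2\le p_0(1-p_0)$, Lemma 3.3 with $\tau^2=1/(2n)$ bounds the fraction of $u$ for which the answer is invalid.

If this run outputs $h$, apply the lemma once more, with $F=\mathbf 1_{h(x)\ne y}\mathbf 1_{\mathcal B}/\sqrt{T\omega}$ and $\tau=\xi\sqrt{\omega/T}$. Outside the resulting exceptional set of $u$, the error of $h$ under $\mathcal D_u$ is at least $e_0-\xi\omega$. By (3.2), this exceeds $\mathsf{opt}(\mathcal D_u)+\epsilon$.

The exceptional sets have total measure at most $4(q+1)e^{-X}$, where
$$X=c'd\min\{1,(n\omega)^{-1/(m+1)}\}.$$
Suppose this measure is below $1/2$. By completeness, the run accepts with probability at least $2/3$. Averaging over $u$ gives a $\mathcal D_u$ on which soundness fails with probability above $1/3$, against the oracle that returns $p_0$ whenever it may. This is a contradiction.

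Hence $X\le\log(8(q+1))\le5\log q$. For $c<c'/5$ the minimum in $X$ cannot equal $1$, and the bound on $n$ follows. ∎

### 3.3 Low-Degree Lower Bounds

A tester-learner distinguishes $\mathcal D_0$ from $\mathcal D_u$ with constant advantage, using $O(1/\omega)$ further examples. On acceptance, estimate the contribution of $\mathcal B$ to $\mathrm{err}(h)-\mathrm{err}(f_0)$. This has variance at most $T\omega$ per example, and it is nonnegative under $\mathcal D_0$. For a sound output under $\mathcal D_u$ it is at most $-2\xi\omega$, by (3.2) and because $f_0$ is Bayes optimal outside $\mathcal B$.

**Proposition 3.4.** *For $k\le d-1$, project the likelihood ratio of $\mathbb E_u\mathcal D_u^{\otimes n}$ to $\mathcal D_0^{\otimes n}$ onto polynomials of degree at most $k$. The squared norm of the projection is at most $\exp(Cn\omega(k/d)^{m+1})$.*

Thus degree-$k$ tests have vanishing advantage when $n=o((d/k)^{m+1}/\omega)$.

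*Proof.* Enlarge the space to all functions of degree at most $k$ in the $z$-variables, with arbitrary dependence on the pairs $(x_1,y)$. Put $s=u\cdot u'$ for independent uniform $u,u'$. By (3.3), the squared norm is the expectation of the terms of degree at most $k$ in $(1+\sum_lc_ls^l)^n$. For $l\le k$ we have $\mathbb Es^l\le(k/(d-1))^{l/2}$. All coefficients are nonnegative, so the squared norm is at most $(1+C\omega(k/(d-1))^{m+1})^n$. ∎

## Appendix A: The Extremal Functions

### A.1 Quadrature

Let $\zeta_1<\dots<\zeta_m$ be the zeros of $H_m$. Since $H_{m+1}=xH_m-H_m'$, we have
$$R(x):=\frac{H_{m+1}(x)}{H_m(x)}=x-\sum_i\frac1{x-\zeta_i},\qquad D(x):=R'(x)=1+\sum_i\frac1{(x-\zeta_i)^2}\ge1.$$
So for each real $a$, the equation $R(x)=a$ has solutions $x_0(a)<\dots<x_m(a)$, called nodes. Each $x_j$ is a smooth increasing bijection from $\mathbb R$ onto a component of $\mathbb R\setminus\{\zeta_1,\dots,\zeta_m\}$.

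**Fact A.1 (Chebyshev–Markov–Stieltjes; [Fre71, Chapter I], [Sim08, §§6–7]).** *For every $a$, the measure $\sum_i\lambda(x_i)\delta_{x_i}$ matches the Gaussian moments of orders $0,\dots,2m$. For every $j$ there are polynomials $p_-\le\mathbf 1_{(x_j,\infty)}$ and $p_+\ge\mathbf 1_{[x_j,\infty)}$ of degree at most $2m$, with equality at all nodes.*

For regular $t$, let $\nu_t$ be this measure for $a=R(t)$. Integrating the polynomials in the definitions of $L$ and $U$ against $\nu_t$, and using $p_\pm$ for equality, proves (3.1).

**Lemma A.2.** *The functions $L$ and $U$ are continuous and nonincreasing, and (2.1) holds.*

*Proof.* Monotonicity and the chain $0\le L\le\bar\Phi\le U\le1$ follow from the definitions. The majorant $x^2/t^2$ gives $U(t)\le t^{-2}$. At regular points, (3.1) gives continuity and $U-L=\lambda$. Also $\lambda\le1/(h_0^2+h_1^2)$.

As $t\to\zeta_j$ from either side, $|a|\to\infty$. One node escapes to infinity with vanishing weight, and the others tend to $\zeta_1,\dots,\zeta_m$. So both one-sided limits of $L$ equal $\sum_{i>j}\lambda(\zeta_i)$, and both limits of $U$ equal $\sum_{i\ge j}\lambda(\zeta_i)$. Monotonicity then gives continuity at $\zeta_j$. ∎

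We need two identities. Write $K=1/\lambda$. The equation $H_m''=xH_m'-mH_m$, together with $H_m'/H_m=x-R$, gives
$$D=m+1+R^2-xR.\tag{A.1}$$
The Christoffel–Darboux formula reads $K=h_m^2D$. Differentiating (A.1) gives $D'=(2R-x)D-R$, and therefore
$$(\log K)'=2(x-R)+D'/D=x-R/D.\tag{A.2}$$

### A.2 The Worst Angle

**Lemma A.3.** *The function $L/\lambda$, and hence $L/U$, is nonincreasing on $\mathbb R$.*

*Proof.* At $t=x_j(a)$ we have $L(t)/\lambda(t)=\sum_{i>j}K(x_j)/K(x_i)$. By continuity, it suffices to show that $K(x_i)/K(x_j)$ increases with $a$ whenever $i>j$.

Put $W=m+1+a^2$. By (A.1), $D_i:=D(x_i)=W-ax_i$, and $x_i'(a)=1/D_i$. The nodes are the roots of $H_{m+1}-aH_m$, so they sum to $a$. Differentiating gives
$$\sum_i1/D_i=1.\tag{A.3}$$
By (A.2), $\frac d{da}\log K(x_i)=x_i/D_i-a/D_i^2$. Now use $x_iD_j-x_jD_i=W(x_i-x_j)$ and $D_j-D_i=a(x_i-x_j)$ to get
$$\frac d{da}\log\frac{K(x_i)}{K(x_j)}=\frac{x_i-x_j}{D_iD_j}\left[W-a^2\Big(\frac1{D_i}+\frac1{D_j}\Big)\right].$$
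By (A.3), the bracket is at least $m+1$. ∎

*Proof of Lemma 2.2.* Let
$$f=(1-\eta_m)L-\eta_mU=\lambda\cdot\big((1-2\eta_m)L/\lambda-\eta_m\big).$$
By the definition of $\eta_m$ we have $\int_0^\infty f=0$, so $f$ has a zero $t_0\ge0$. Since $\eta_m<1/2$, Lemma A.3 shows that $f\ge0$ to the left of $t_0$ and $f\le0$ to the right. This proves $\mathbb Ef(\kappa r)\ge0$ for $\kappa\le0$. For $\kappa>0$,
$$\mathbb Ef(\kappa r)=\frac2\kappa\int_0^\infty f(t)\varphi(t/\kappa)\,dt\ge\frac2\kappa\,\varphi(t_0/\kappa)\int_0^\infty f=0.$$
Finally, $\mathbb EU(\kappa r)\ge\mathbb E\bar\Phi(\kappa r)=\mathrm{arccot}(\kappa)/\pi\ge\omega(\kappa)/4$, where arccot takes values in $(0,\pi)$. ∎

## Appendix B: The Splitting Tester

We prove Theorem 2.1. There are $O(\log(2/\sigma))$ strips. Each contains an interval of length $\gamma\sigma$ inside $[0,3/\gamma]$, so $p_j^\pm\ge c\sigma$ for some $c=c(\gamma,\eta)>0$. Step 5 minimizes an explicit convex function over a box, which the ellipsoid method does in polynomial time.

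### B.1 Completeness

Generate the labels using independent uniform variables $V_i\in[0,1]$: label $i$ is flipped when $V_i$ is at most its flip probability. Set $w_i=\mathbf 1[V_i\le\tilde\eta(r_i)]$.

With probability at least $1-2/n$, all examples satisfy $|(v-v^*)\cdot x_i|<\sigma$. In that case $\eta(|v^*\cdot x_i|)\le\tilde\eta(r_i)$ for all $i$, and $f_v(x_i)=f_{v^*}(x_i)$ whenever $r_i\ge\sigma$. So $w$ is admissible.

It remains to bound $\Gamma(w)$, which we do without conditioning on that event. The vector $z_i$ is standard Gaussian and independent of $(r_i,w_i)$. Let $Q=\{\|z\|_\infty\le2\sqrt{\log(nd)}\}$. Then $\Pr[z\notin Q]\le n^{-2}$, so all $z_i$ lie in $Q$ with probability at least $1-1/n$.

Insert the factor $\mathbf 1_Q(z_i)$ into each summand of $M_j^\pm$. The summands are then independent, positive semidefinite, and of norm at most $\ell=O(d^m\log^m(nd)/(n\sigma))$. Their sum has mean $\mathbb E[\Psi\Psi^\top\mathbf 1_Q]$.

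For a polynomial $p$ of degree at most $m$ with $\mathbb Ep^2=1$, Cauchy–Schwarz and Gaussian hypercontractivity give $\mathbb E[p^2\mathbf 1_{Q^c}]\le3^m/n$. So this mean is within $\gamma/4$ of $I$. By the matrix Chernoff bound [Tro12], the sum is within $\gamma/2$ of $I$ except with probability $2d^me^{-\Omega(\gamma^2/\ell)}$. For large $C$, a union bound shows that with probability at least $0.9$, the vector $w$ is admissible and $\Gamma(w)\le\gamma/2$. The tester then accepts. ∎

### B.2 Soundness

Suppose $w$ is admissible and $\Gamma(w)\le\gamma$. The entries of $M_0^\pm$ corresponding to the constant polynomial show that at most a $2\sigma$ fraction of $S$ lies in $I_0$. We charge all these points to $b$ and none to $g$.

If $v'=\pm v$, perturb it slightly without changing its labels outside $I_0$. We may then write $v'=\cos\theta\,v-\sin\theta\,u$, with $\theta\in(0,\pi)$ and a unit vector $u\perp v$. Put $\kappa=\cot\theta$. Outside $I_0$, the two halfspaces disagree if $u\cdot z_i>\kappa r_i$ and agree if $u\cdot z_i<\kappa r_i$.

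**One strip.** Consider the measure
$$\mu=\mu_j^\pm=\frac1{np_j^\pm}\sum_{i:\,r_i\in I_j}w_i^\pm\,\delta_{u\cdot z_i}.$$
A nonnegative univariate polynomial $p$ of degree at most $2m$ is a sum of squares. Hence $\int p\,d\mu\in[1-\gamma,1+\gamma]\cdot\mathbb Ep(Z)$. Apply this to majorants of $\mathbf 1_{[t,\infty)}$, to the constant $1$, and to $1-p$ for minorants $p$ of $\mathbf 1_{(t,\infty)}$. We obtain
$$\mu([t,\infty))\le(1+\gamma)U(t),\qquad\mu((t,\infty))\ge L(t)-2\gamma.\tag{B.1}$$

Define
$$\bar U(t)=(1+\gamma)U(t-\gamma|t|),\qquad\bar L(t)=\max\{0,L(t+\gamma|t|)-2\gamma\}.$$
For $1\le j\le J$ and $s,s'\in I_j$ we have $|s-s'|\le\gamma s$. Points misclassified by $f_v$ in this strip have $w_i^-=1$ and $w_i^+=0$. So for every $s\in I_j$, the strip contributes at most $p_j^-\bar U(\kappa s)$ to $b$ and at least $p_j^+\bar L(\kappa s)$ to $g$.

Average over $s\in I_j$, with densities proportional to $\tilde\eta\varphi$ and $(1-\tilde\eta)\varphi$ respectively. The two bounds become
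$$\mathbb E[\tilde\eta(r)\bar U(\kappa r)\mathbf 1_{r\in I_j}]\qquad\text{and}\qquad\mathbb E[(1-\tilde\eta(r))\bar L(\kappa r)\mathbf 1_{r\in I_j}].$$

**Summing the strips.** Let $e(\gamma)=\max\{\|\bar U-U\|_*,\|\bar L-L\|_*\}$. Then $e(\gamma)\to0$ as $\gamma\to0$. Convergence is uniform because $L$ and $U$ are continuous with finite limits at $\pm\infty$. Convergence in $L^1(0,\infty)$ follows from (2.1) by domination.

The last strip has Gaussian mass at most $\gamma$, and $r\ge1$ on it. By (B.1) and (2.1), it contributes at most $2\gamma\omega(\kappa)$ to $b$. By (2.1), it also contributes at most $\gamma\omega(\kappa)$ to $\mathbb EL(\kappa r)$.

Finally, $\Pr[r\in I_0]\le\sigma$, and $\mathbb E|\tilde\eta(r)-\eta(r)|\le\int_0^\infty(\tilde\eta-\eta)\le\sigma/2$. Summing and using (2.2),
$$b\le\mathbb E[\eta(r)U(\kappa r)]+(e(\gamma)+2\gamma)\,\omega(\kappa)+3\sigma,$$
$$g\ge\mathbb E[(1-\eta(r))L(\kappa r)]-(e(\gamma)+\gamma)\,\omega(\kappa)-2\sigma.$$
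Choose $\gamma$ with $e(\gamma)+2\gamma\le\xi$. ∎

## Appendix C: Locating the Thresholds

Write $\Lambda_m=\int_0^\infty\lambda_m$ and $A_m=\int_0^\infty L_m$, so that $\eta_m=A_m/(2A_m+\Lambda_m)$.

**Lemma C.1.** *For $m\ge2$,*
$$\frac\pi{2\sqrt{m+1}}\le\Lambda_m\le\frac\pi{2\sqrt{m+1}}\Big(1+\frac5{16(m+1)}\Big).$$

*Proof.* Substitute $t=x_i(a)$ on each of the $m+1$ intervals. Since $\lambda$ is even,
$$2\Lambda_m=\int_{\mathbb R}\sum_i\frac{\lambda(x_i)}{D_i}\,da=\int_{\mathbb R}\mathbb E\,\frac1{W-aX}\,da,$$
where $X$ has the law in Fact A.1 and $W=m+1+a^2$. Expand
$$\frac1{W-aX}=\sum_{k=0}^3\frac{(aX)^k}{W^{k+1}}+\frac{(aX)^4}{W^4(W-aX)}.$$
The variable $X$ matches four Gaussian moments, and $W-aX\ge1$. So the expectation lies between $1/W$ and $1/W+a^2/W^3+3a^4/W^4$. These three terms integrate to $\pi(m+1)^{-1/2}$, $\frac\pi8(m+1)^{-3/2}$ and $\frac{3\pi}{16}(m+1)^{-3/2}$. ∎

### C.1 The Critical Rates

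We prove the first sentence of Theorem 1.2. For $m=1$ and $t>0$ the nodes are $t$ and $-1/t$, so $A_1=0$.

For $m=2$ we have $\lambda_2(t)=2/(3+t^4)$. The function $L_2$ vanishes on $[1,\infty)$, and on $[0,1)$ it is
$$L_2(t)=\lambda_2\Big(\frac{t+\sqrt{3-3t^2+t^4}}{1-t^2}\Big).$$
Thus $A_2>0$. (Numerically, $A_2\approx0.0533$ and $\Lambda_2\approx0.9745$.) Since $A_m$ is nondecreasing and $\Lambda_m$ is strictly decreasing, $\eta_m$ is strictly increasing.

By (2.1), $|L+U-2\bar\Phi|\le\lambda$. Also $\int_0^\infty2\bar\Phi=\sqrt{2/\pi}$. Lemma C.1 now gives
$$1-2\eta_m=\frac{\Lambda_m}{\sqrt{2/\pi}+O(\Lambda_m)}=\sqrt{\frac{\pi^3}{8m}}+O(1/m).\qquad∎$$

### C.2 Proof of Corollary 1.4

For any profile,
$$\Delta_m(\kappa)=\tfrac12\mathbb E\lambda(\kappa r)-\tfrac12\mathbb E\big[(1-2\eta(r))(L+U)(\kappa r)\big].\tag{C.1}$$

**Random labels.** The zeros $\zeta_i$ are symmetric about $0$, so
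$$xD-R=\sum_i\Big(\frac x{(x-\zeta_i)^2}+\frac1{x-\zeta_i}\Big)=\sum_i\frac{2x^3}{(x^2-\zeta_i^2)^2}.$$
By (A.2), $\lambda$ is therefore largest at $0$. For $\eta\equiv1/2$ this gives $\epsilon_m=\lambda_m(0)/2$. With $j=\lfloor m/2\rfloor$,
$$\frac1{\lambda_m(0)}=\sum_{i\le j}\binom{2i}i4^{-i}=\frac{(2j+1)!!}{(2j)!!}\sim2\sqrt{j/\pi}.$$
This proves part (a).

**Logistic noise.** Here $1-2\eta(r)=\tanh(\beta r/2)$. Fix any $\kappa_0>0$. For $\kappa\le\kappa_0$, the subtracted term in (C.1) is at least $\frac12\mathbb E[\tanh(\beta r/2)\bar\Phi(\kappa_0r)]>0$, while the first term is at most $\lambda_m(0)/2\to0$. So as $m\to\infty$, positive values of $\Delta_m$ occur only at $\kappa=1/\theta$ with $\theta\downarrow0$. For such $\kappa$,
$$\Delta_m(1/\theta)=\theta\int_0^\infty\varphi(\theta t)\lambda(t)\,dt-\theta^2\int_0^\infty\varphi(\theta t)\frac{\tanh(\beta\theta t/2)}\theta\,(L+U)(t)\,dt.$$

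For $m\ge2$ and $t>0$ we have $U(t)\le\min\{1,3/t^4\}$. By dominated convergence, as $\theta\to0$ and $m\to\infty$ jointly, the second integral tends to $\varphi(0)\beta\int_0^\infty t\bar\Phi(t)\,dt=\varphi(0)\beta/4$.

The first integral is at most $\varphi(0)\Lambda_m$. It is $(1-o(1))\varphi(0)\Lambda_m$ when $\theta=O(m^{-1/2})$, because $\int_{m^{1/4}}^\infty\lambda\le m^{-3/4}=o(\Lambda_m)$.

The function $\theta\Lambda_m-\beta\theta^2/4$ is maximized at $\theta=2\Lambda_m/\beta$, which is in that range. By Lemma C.1,
$$\epsilon_m\sim\frac{\varphi(0)\Lambda_m^2}\beta\sim\frac{\sqrt{\pi^3/32}}{\beta m}.\qquad∎$$
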